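# Halfspace Bounds for Discrete Random Variables: Near-Optimality of the Union Bound and the Number of Halfspaces Needed to Test Uniformity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A probably approximately correct (PAC) region for an empirical probability mass function (*pmf*) can be built by intersecting halfspaces and applying the union bound. We study what this method loses and how many halfspaces are needed. First, for every generator *pmf* of full support, any region with failure probability $\delta$ can be replaced by a polytope whose halfspace failure probabilities sum to at most $\delta/\eta$. The polytope loses at most $\eta$ in power against every other generator. Second, we test the uniform *pmf* on $k$ letters against all *pmf*s at total variation distance at least $\varepsilon\le 1/6$, from $N\ge C_0\sqrt k/\varepsilon^2$ samples and with both errors at most $1/3$. The acceptance region is an intersection of at most $M$ halfspaces, $M\ge k$, which may be drawn at random. The least possible $M$ satisfies**

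$$\ln M\asymp\ln k+\frac{\ln^2(2+\ell/\lambda)}{\varepsilon^2(\lambda+\ell)},\qquad \lambda=\frac Nk,\qquad \ell=\ln\big(k\varepsilon^4(1+\lambda)^2\big).$$

**In particular, $e^{O(\sqrt k)}$ halfspaces suffice throughout this range, and the least number is $k^{\Theta(1/\varepsilon^2)}$ when $N\le k^{0.9}$.**

## I. INTRODUCTION

Let $Y_1,\dots,Y_N$ be independent and identically distributed (i.i.d.) on an alphabet $\mathcal Y$ of $k\ge2$ letters. Write $\mathbb P_{\mathbf w}$ for their law when the generator *pmf* is $\mathbf w$. Let $n_y$ count the occurrences of the letter $y$, and let $\hat w_y\triangleq n_y/N$ be the empirical *pmf*. A PAC region is a set $\Gamma$ of *pmf*s with $\mathbb P_{\mathbf w}\{\hat{\mathbf w}\notin\Gamma\}\le\delta$.

A halfspace is a set $\Lambda=\{\mathbf p:\sum_y p_yf_y\le t\}$, and a polytope is a finite intersection of halfspaces. Since $\hat{\mathbf w}$ takes finitely many values, strict inequalities may be used as well. Chernoff's inequality gives the multinomial halfspace bound (MHB)

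$$\mathbb P_{\mathbf w}\{\hat{\mathbf w}\notin\Lambda\}\le e^{-ND_\Lambda},\qquad D_\Lambda\triangleq\inf_{\mathbf p\notin\Lambda}D(\mathbf p\|\mathbf w),\tag{1}$$

where $D$ is the Kullback-Leibler (KL) divergence.

Tope and Morris [1] bound the probability of leaving a KL sublevel-set by summing eq. 1 over a family of halfspaces. Their bound on the logarithm of its size is of order $k\ln(\sqrt k+\ln\ln N)$. They suggest that the number and the positions of the halfspaces could be tuned much further.

A PAC region is useful to the extent that samples from other generators fall outside it. We judge regions by this standard and ask two questions. Can a union bound over halfspaces compete with the best possible region? How many halfspaces does a good region need?

The answer to the first question is yes. For every full-support generator and every set of alternatives, summing exact halfspace probabilities loses at most a constant factor in sample size.

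We answer the second question for the uniform *pmf* $\mathbf u$. Call $\boldsymbol\mu$ *far* if $\frac12\sum_y|\mu_y-1/k|\ge\varepsilon$. A polytope $\Pi$, possibly drawn at random independently of the samples, *separates* if

$$\mathbb P_{\mathbf u}\{\hat{\mathbf w}\notin\Pi\}\le\tfrac13\qquad\text{and}\qquad\mathbb P_{\boldsymbol\mu}\{\hat{\mathbf w}\in\Pi\}\le\tfrac13\ \text{ for all far }\boldsymbol\mu.\tag{2}$$

Let $M^*$ be the least $M\ge k$ for which some separating polytope always uses at most $M$ halfspaces. (The simplex itself has $k$ facets.) Define

$$\lambda\triangleq\frac Nk,\qquad\ell\triangleq\ln\big(k\varepsilon^4(1+\lambda)^2\big),\qquad H\triangleq\frac{\ln^2(2+\ell/\lambda)}{\varepsilon^2(\lambda+\ell)}.\tag{3}$$

Our main result is that $\ln M^*\asymp\ln k+H$ whenever

$$0<\varepsilon\le1/6,\qquad N\ge C_0\sqrt k/\varepsilon^2,\tag{4}$$

where $C_0$ is a large absolute constant. No test of any kind works with fewer than a constant times $\sqrt k/\varepsilon^2$ samples [6]. So eq. 4 covers every feasible sample size, up to a constant factor.

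Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Section II reviews earlier work, and Section III treats the union bound. Section IV proves the lower bound on $M^*$, and Section V gives the matching construction.

## II. PREVIOUS WORK

Csiszár [2] proved the analogue of eq. 1 for general convex sets. Mardia et al. [3], Agrawal [4], and Guo and Richardson [5] sharpened the tail bound for the KL sublevel-set. Paninski [6] proved the lower bound of order $\sqrt k/\varepsilon^2$ for uniformity testing, and we use his random alternative. Diakonikolas et al. [7] obtained the optimal rate at every confidence level, and we borrow their reduction by majorization. These papers do not restrict the number of halfspaces.

Birnbaum [8] showed that tests with convex acceptance regions form a complete class in exponential families, under regularity conditions. That result does not control a union bound. Addario-Berry et al. [9] compared maxima of linear statistics with optimal tests in Gaussian problems. Section III adapts the greedy covering argument (see Lovász [10]).

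The closest results on counting halfspaces concern Gaussian or Boolean space. Nazarov [11] introduced random polytopes of nearly maximal Gaussian surface area. De, Nadimpalli and Servedio [12] showed that $2^{\Theta(\sqrt n)}$ halfspaces are necessary and sufficient to approximate the $n$-dimensional ball of Gaussian measure about $1/2$. They also used constraints on random sets of coordinates, as we do in Section V. Kane [13] bounded the noise sensitivity of polytopes. O'Donnell, Servedio and Tan [14] developed his method into anticoncentration inequalities, and Step 2 of Section IV is in that spirit. We know of no earlier determination of $M^*$. When $\lambda\ll\ell$ the answer differs from the order $k/(N\varepsilon^2)$ that a Gaussian approximation suggests for $\ln M^*$.

## III. HALFSPACE UNION BOUND

**Theorem III.1** *Wrapping an Arbitrary Region*

Let $\mathbf w$ have full support, let $\Gamma$ be any region, and put $\delta=\mathbb P_{\mathbf w}\{\hat{\mathbf w}\notin\Gamma\}$. For every $\eta\in(0,1)$ there is a nonrandom polytope $\Pi=\bigcap_j\Lambda_j$ such that

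$$\sum_j\mathbb P_{\mathbf w}\{\hat{\mathbf w}\notin\Lambda_j\}\le\frac\delta\eta\qquad\text{and}\qquad\mathbb P_{\boldsymbol\mu}\{\hat{\mathbf w}\in\Pi\setminus\Gamma\}\le\eta\ \text{ for every }\boldsymbol\mu.\tag{5}$$

If $\delta\le\eta/2$, there is also a polytope that satisfies the second inequality together with

$$\sum_je^{-ND_{\Lambda_j}}\le\frac{2eI\delta}\eta,\qquad I\triangleq\Big\lceil N\ln\frac1{\min_yw_y}\Big\rceil.\tag{6}$$

*Proof.* Theorem III.1

Start with no halfspaces. At each stage, let $R$ be the set of empirical *pmf*s that lie in the current polytope but not in $\Gamma$. Stop if $\mathbb P_{\boldsymbol\mu}(R)\le\eta$ for all $\boldsymbol\mu$.

Otherwise, by continuity, some $\boldsymbol\mu$ of full support has $\mathbb P_{\boldsymbol\mu}(R)>\eta$. Its likelihood ratio is $\mathcal L=\exp\big(N\sum_y\hat w_y\ln(\mu_y/w_y)\big)$, so $E_t\triangleq\{\mathcal L>t\}$ is the complement of a halfspace. We have

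$$\int_0^\infty\mathbb P_{\mathbf w}(R\cap E_t)\,dt=\mathbb P_{\boldsymbol\mu}(R)>\eta=\eta\int_0^\infty\mathbb P_{\mathbf w}(E_t)\,dt.$$

Hence $\mathbb P_{\mathbf w}(R\cap E_t)>\eta\,\mathbb P_{\mathbf w}(E_t)$ for some $t>0$. Add the halfspace $\{\mathcal L\le t\}$.

Each stage removes at least one point of $R$, so the process stops. The removed sets $R\cap E_t$ are disjoint and lie outside $\Gamma$. Their probabilities sum to at most $\delta$, which gives eq. 5.

For eq. 6, note that $\mathbb P_{\boldsymbol\mu}(R\cap E_1)>\eta-\delta\ge\eta/2$. Since $\mathcal L\le e^I$, on $E_1$ we have $\mathcal L\le e\sum_{i=0}^{I-1}e^i\mathbb 1\{\mathcal L>e^i\}$. So some $i$ satisfies

$$e^{-i}<\frac{2eI}\eta\,\mathbb P_{\mathbf w}(R\cap E_{e^i}).$$

Add $\Lambda=\{\mathcal L\le e^i\}$. Every $\mathbf p\notin\Lambda$ has $ND(\mathbf p\|\mathbf w)\ge N\sum_yp_y\ln(\mu_y/w_y)>i$, so $e^{-ND_\Lambda}\le e^{-i}$. Sum over the stages as before. □

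**Corollary III.2** *The Union Bound Is Sample-Optimal*

Let $\mathbf w$ have full support and let $\mathcal A$ be any set of *pmf*s. Suppose some test of $\mathbf w$ against $\mathcal A$ uses $n$ samples and has both errors at most $\delta\le1/3$. Then, for $N=101n$, some polytope $\Pi=\bigcap_j\Lambda_j$ satisfies $\sum_j\mathbb P_{\mathbf w}\{\hat{\mathbf w}\notin\Lambda_j\}\le\delta$ and $\mathbb P_{\boldsymbol\mu}\{\hat{\mathbf w}\in\Pi\}\le\delta$ for all $\boldsymbol\mu\in\mathcal A$.

*Proof.* Corollary III.2

A majority vote over 101 batches has errors at most $(4\delta(1-\delta))^{50}\le\delta^5$. Its conditional acceptance probability given $\hat{\mathbf w}$ does not depend on the generator. Let $\Gamma$ be the set where this probability is at least $1/2$. Then $\Gamma$ has errors at most $2\delta^5$. Apply eq. 5 with $\eta=\delta/2$. □

## IV. LOWER BOUND ON THE NUMBER OF HALFSPACES

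Assume eq. 4 from now on. Since $k\varepsilon^4\lambda^2\ge C_0^2$, we have $\ell\ge2\ln C_0$ and $\ell\ge2\ln(1/\lambda)$. Put $r\triangleq\ln(\ell/\lambda)$, so that $r\le\ell$. There are two cases:

$$\text{dense: } r\le9,\quad H\asymp\frac1{\varepsilon^2\lambda};\qquad\qquad\text{sparse: } r>9,\quad H\asymp\frac{r^2}{\varepsilon^2\ell}.\tag{7}$$

We use the following result of Kane [13]. Let $\mathbf x$ be uniform on $\{-1,1\}^n$, and obtain $\mathbf x'$ by flipping each coordinate independently with probability $\rho\le1/2$. If $K$ is an intersection of $M\ge2$ halfspaces, then

$$\mathbb P\{\mathbf x\in K,\ \mathbf x'\notin K\}\lesssim\sqrt{\rho\ln M}.\tag{8}$$

**Theorem IV.1** *Necessary Number of Halfspaces*

Under eq. 4, if a possibly random polytope with at most $M\ge2$ halfspaces separates, then $\ln M\gtrsim H$.

*Proof.* Theorem IV.1

We 'repair' a sample from a random far generator so that it becomes an exactly uniform sample. The repair hardly moves the statistic of a violated halfspace. On the other hand, a uniform sample rarely lies just inside a polytope. Together these facts make the two rejection probabilities close.

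*Step 1: labels, signs and scales.* Group the letters into $\lfloor k/2\rfloor$ pairs, which we index by $y$ in this section. Describe sample $i$ by its pair $y_i$ (its *label*) and a sign $x_i\in\{-1,1\}$ that selects a letter of the pair. Samples equal to a leftover letter carry no sign and are never changed. The number $s_y$ of samples with label $y$ has mean $2\lambda$.

Put $\gamma=3\varepsilon\le1/2$. Draw independent fair signs $z_y$, and give the two letters of pair $y$ the masses $(1\pm\gamma z_y)/k$. Every such *pmf* is far. Let $\mathbb Q$ be the resulting mixture law of the samples. The labels have the same law under $\mathbb Q$ and $\mathbb P_{\mathbf u}$.

Fix a polytope $\Pi$ with $M$ halfspaces. We show that

$$\mathbb Q\{\hat{\mathbf w}\notin\Pi\}\le\mathbb P_{\mathbf u}\{\hat{\mathbf w}\notin\Pi\}+1/5\tag{9}$$

if $\ln M\le cH$ for a small absolute $c$. Averaged over a random $\Pi$, this contradicts eq. 2.

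Each halfspace reads $\sum_ia_{y_i}x_i\le t$. The coefficients $a_y$ are fixed, and $t$ depends only on the labels. Call $t-\sum_ia_{y_i}x_i$ the *slack*.

Let $T=A\ln M$, where $A$ is a large absolute constant. We give each halfspace a scale $\tau$ and weights $\alpha_y\in[0,1]$:

- If $2\lambda\,|\{y:a_y\ne0\}|\le T$, put $\tau=0$ and $\alpha_y=\mathbb 1\{a_y\ne0\}$.
- Otherwise put $\alpha_y=\min(|a_y|/\tau,1)$, with $\tau>0$ chosen so that $2\lambda\sum_y\alpha_y^2=T$.

In both cases $2\lambda\sum_y\alpha_y^2\le T$. Call $y$ *heavy* if $|a_y|>\tau$, and *light* otherwise. Heavy labels have $\alpha_y=1$, and light labels have $|a_y|=\tau\alpha_y$.

*Step 2: uniform samples leave a margin.* We claim that there is an absolute $\beta>0$ such that, for large $A$,

$$\mathbb P_{\mathbf u}\{\hat{\mathbf w}\in\Pi\text{ and some halfspace has slack}<\beta\tau\}\le1/20.\tag{10}$$

Only halfspaces with $\tau>0$ matter. Fix one. Put $d_i=-a_{y_i}x_i/\tau$ (zero for a leftover letter), and let $\bar d_i$ be $d_i$ clipped to $[-1,1]$. The $\bar d_i$ are i.i.d. and centered, and $\sum_i\mathbb E\bar d_i^2=T$. For a fixed $\kappa\in(0,1/8]$, Bernstein's inequality shows that

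$$T/2\le\sum_i\bar d_i^2\le2T,\qquad\Big|\sum_i\bar d_i\Big|\le\kappa T\tag{11}$$

fails with probability at most $4e^{-c_\kappa T}$, for some $c_\kappa>0$.

Condition on a sample that satisfies eq. 11. Flip each sign independently with probability $1/T$, and let $B_i$ indicate the flips. The slack falls by $2\tau\sum_id_iB_i$.

Let $n_-\le2T$ be the number of indices with $d_i<-1$. With probability at least $(1-1/T)^{2T}\ge1/16$, none of them is flipped. On that event

$$\sum_id_iB_i\ge X\triangleq\sum_{i:\,d_i\ge-1}\bar d_iB_i,$$

and $X$ is independent of the event. Moreover,

$$\mathbb EX=\frac{\sum_i\bar d_i+n_-}T\in[-\kappa,3],\qquad\operatorname{Var}X=\Big(1-\frac1T\Big)\frac{\sum_i\bar d_i^2-n_-}T\le2.$$

If $n_-\ge T/4$, then $\mathbb EX\ge1/8$. Otherwise $\operatorname{Var}X\ge1/8$. In both cases $\mathbb EX^2\ge1/64$. The summands are independent and bounded by 1, so $\mathbb EX^4\lesssim1$. Hölder's inequality gives

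$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c_1,$$

where $c_1>0$ does not depend on $\kappa$.

Take $\kappa=\min(1/8,c_1/2)$. Then $\mathbb EX_+\ge c_1/4$, and the Paley-Zygmund inequality gives $\mathbb P\{X\ge c_1/8\}\gtrsim1$. So, with $\beta=c_1/4$, the slack falls by at least $\beta\tau$ with probability bounded below by an absolute constant.

Now take a sample in the event of eq. 10 that satisfies eq. 11 for every halfspace with $\tau>0$. The flips move it out of $\Pi$ with probability $\gtrsim1$. Apply eq. 8 conditionally on the labels. The left side of eq. 10 is then at most $4M^{1-c_\kappa A}+O(A^{-1/2})$, which proves the claim. Fix $A$ so large that also $4Me^{-T}\le1/20$.

*Step 3: truncating the alternative.* Given the labels, the signs of different labels are independent under $\mathbb Q$. Within one label, let $Z_i$ be the sum of the first $i$ signs. By Bayes' rule, the conditional mean of the $i$th sign given the earlier ones is

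$$b_i=\gamma\tanh(Z_{i-1}\operatorname{artanh}\gamma),\qquad|b_i|\le2\gamma^2|Z_{i-1}|.\tag{12}$$

Choose parameters

$$\text{dense: } m=v=\lceil2e^2\lambda+4\ell\rceil;\qquad\qquad\text{sparse: } m=\lceil8\ell/r\rceil,\quad v=18\ell/r^2.$$

By eq. 7, $H\asymp1/(\varepsilon^2v)$ in both cases. So the assumption $\ln M\le cH$ makes $\gamma^2vT$ as small as we wish. In particular $\gamma^2v\le1$.

Let $\tilde{\mathbb Q}$ be the law obtained by replacing $b_i$ with 0 for $i>m$ in every label. Let $S$ be Poisson with mean $2\lambda$. For nonnegative nondecreasing functions $g_y$,

$$\mathbb E\prod_yg_y(s_y)\le2\prod_y\mathbb Eg_y(S).\tag{13}$$

Indeed, a Poisson sample size of mean $N$ makes the counts independent, and it is at least $N$ with probability at least $1/2$.

Put $\chi=\ln(m/(2e\lambda))$. In the dense case $\chi\ge1$, and in the sparse case $\chi\ge r/2$. In both cases $\chi m\ge4\ell$. For $s>m$ we have $\mathbb P\{S=s\}\le(2e\lambda/s)^s\le e^{-\chi s}$.

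A sign of mean $b$ has KL divergence at most $b^2$ from a fair sign. The chain rule and eqs. 12 and 13 therefore give

$$D(\mathbb Q\|\tilde{\mathbb Q})\le4k\gamma^4\,\mathbb E[S^3;\,S>m]\lesssim e^{\ell}e^{-\chi m/2}\le e^{-\ell}.$$

For large $C_0$, Pinsker's inequality shows that $\mathbb Q$ and $\tilde{\mathbb Q}$ are within $1/20$ in total variation.

We need one more estimate. Write $\bar s=\min(s,m)$, $\bar S=\min(S,m)$ and $\Theta(s)=\bar s(\bar s-1)/v$. Then

$$\mathbb E\big[e^{\Theta(S)};\ \bar S>\max(v,1)\big]\le2\lambda.\tag{14}$$

In the dense case the event is empty. In the sparse case $m\le9\ell/r$, so $m/v\le r/2$. For $\max(v,1)<s\le m$,

$$\mathbb P\{S\ge s\}\,e^{\Theta(s)}\le\frac{(2\lambda)^s}{s!}e^{\Theta(s)}\le2\lambda\Big(\frac{2e\lambda e^{s/v}}s\Big)^{s-1}\le2\lambda\Big(\frac e9r^2e^{-r/2}\Big)^{s-1}\le\frac{2\lambda}{2^{s-1}}.$$

Summing over $s\ge2$ proves eq. 14.

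*Step 4: the repair.* Draw a sample from $\tilde{\mathbb Q}$, and let $b_i$ now be the conditional mean of $x_i$ under $\tilde{\mathbb Q}$. Given the sample, flip the signs independently with probabilities

$$\pi_i=\frac{(b_ix_i)_+}{1+|b_i|}.$$

Given the labels, the earlier signs and the earlier flips, each repaired sign is fair. So the repaired sample has exactly the law $\mathbb P_{\mathbf u}$.

For each label, put $V_y=\sum|b_i|$ and $G_y=\sum x_i\pi_i$, with both sums over the samples of that label. By eq. 12,

$$|G_y|\le V_y\le2\gamma^2\sum_{i\le\bar s_y}|Z_{i-1}|\le\gamma^2v\,\Theta(s_y).\tag{15}$$

Given the labels, the pairs $(V_y,G_y)$ are independent. Each $G_y$ is symmetric, since negating all signs of a label preserves their law.

Suppose $\bar s_y\le v$. For $i\le\bar s_y$, and given $z_y$, the variable $Z_i$ is a sum of independent signs, with mean $\pm\gamma i$. Here $\gamma i\le\sqrt i$, so $Z_i$ has sub-Gaussian norm $O(\sqrt i)$. By eq. 15 and the triangle inequality, $G_y/(\gamma^2v)$ has sub-Gaussian norm $O(\bar s_y^{3/2}/v)=O(\sqrt{s_y})$. Also $\Theta(s_y)\le s_y$. If instead $\bar s_y\le1$, then $V_y=G_y=0$.

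For all other values of $s_y$ we use eq. 15 and the inequalities $e^{\alpha^2x}\le1+\alpha^2e^x$ and $\cosh(\alpha x)\le1+\alpha^2e^{|x|}$, valid for $\alpha\in[0,1]$. It follows that, given the labels, the expectations of

$$\exp\Big(\frac{\alpha_y^2V_y}{\gamma^2v}\Big)\qquad\text{and}\qquad\exp\Big(\pm\frac{\alpha_yG_y}{\gamma^2v}\Big)$$

are at most $g_y(s_y)$, where

$$g_y(s)=e^{C_1\alpha_y^2s}+\alpha_y^2e^{\Theta(s)}\,\mathbb 1\{\bar s>\max(v,1)\}$$

and $C_1\ge1$ is absolute. The function $g_y$ is nondecreasing and at least 1. By eq. 14, $\mathbb Eg_y(S)\le\exp(2\lambda\alpha_y^2e^{C_1})$. So eq. 13 gives $\mathbb E\prod_yg_y(s_y)\le2\exp(e^{C_1}T)$.

Put $\zeta=(e^{C_1}+1)\gamma^2vT$. By Markov's inequality, each halfspace satisfies

$$\sum_y\alpha_y^2V_y\le\zeta,\qquad\sum_{y\text{ light}}a_yG_y\le\zeta\tau\tag{16}$$

except with probability $4e^{-T}$. Thus eq. 16 holds for all $M$ halfspaces except with probability $1/20$.

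*Step 5: comparing the rejection probabilities.* Condition on a sample from $\tilde{\mathbb Q}$ that lies outside $\Pi$ and satisfies eq. 16 for all halfspaces. Take the first halfspace that it violates.

The repair flips a sign with a heavy label with probability at most $\zeta$. The flips with light labels increase the slack by an amount with mean at most $2\zeta\tau$ and variance at most $4\zeta\tau^2$. This amount is zero if $\tau=0$.

Choose $c$, and hence $\zeta$, small enough. By Chebyshev's inequality, the slack then increases by at most $\beta\tau$ with probability at least $19/20$. In that case the repaired sample lies outside $\Pi$ or in the event of eq. 10.

The repaired sample is uniform. Adding the four error terms of $1/20$, from Steps 2 to 5, gives eq. 9. □

## V. IMPROVED HALFSPACE CONSTRUCTION

We use two facts about multinomial counts. First, nondecreasing functions of two different counts have nonpositive covariance [15]. Second, the expectation of a Schur-convex function of the counts is a Schur-convex function of the generator [16]. In particular, for convex $h$, the probability $\mathbb P_{\boldsymbol\mu}\{\sum_yh(n_y)\ge t\}$ does not decrease when $\boldsymbol\mu$ is replaced by a *pmf* that majorizes it.

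**Theorem V.1** *Sufficient Number of Halfspaces*

Under eq. 4, there is a random separating polytope with at most $M$ halfspaces, where $\ln M\lesssim\ln k+H$.

*Proof.* Theorem V.1

Let $k_0$ be a large absolute constant, chosen before $C_0$. If $k<k_0$, the $2k$ halfspaces $|\hat w_y-1/k|\le\varepsilon/k$ separate, by Chebyshev's inequality. So assume $k\ge k_0$.

We first find a convex statistic that separates. We then replace its sublevel-set by a random polytope with few halfspaces.

*Step 1: the statistic.* Let $K_\nu$ be binomial with parameters $(N,\nu/N)$. Choose

$$\begin{aligned}\text{dense: }&\ m=\lceil\lambda\rceil,&&\sigma=\Delta=\sqrt\lambda,&&p=1;\\ \text{sparse: }&\ m=\lceil\ell/(12r)\rceil,&&\sigma=1,\ \Delta=m,&&p=\mathbb P\{K_\lambda=m+1\}.\end{aligned}$$

Define

$$\varphi(n)=\frac{(n-m)_+}\sigma,\qquad h=e^\varphi-1,\qquad\psi=\varphi e^\varphi\le h+h^2,$$

and put $W=\sum_yh(n_y)$ and $\Psi=\sum_y\psi(n_y)$.

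Let $\varepsilon'=\min(\varepsilon,1/(2\Delta))$ and $F(\nu)=\mathbb Eh(K_\nu)$. We claim that, for $|\nu-\lambda|\le\varepsilon'\lambda$,

$$\mathbb E\big[h(K_\nu)+h(K_\nu)^2\big]\lesssim p,\qquad\lambda^2F''(\nu)\gtrsim p\Delta^2.\tag{17}$$

We also claim that $kp(\varepsilon'\Delta)^4$ exceeds any prescribed constant once $k_0$ and $C_0$ are large.

The second differences of $h$ are nonnegative, and $h(m+1)-2h(m)+h(m-1)\ge1/\sigma$. Differentiating the binomial expectation twice gives

$$F''(\nu)\ge\frac{N-1}{N\sigma}\,\mathbb P\{\mathrm{Bin}(N-2,\nu/N)=m-1\}=\frac{m(m+1)}{\sigma\nu^2}\,\mathbb P\{K_\nu=m+1\}.\tag{18}$$

In the dense case, $\lambda\ge e^{-9}\ell$ is large and $|\nu-\lambda|\le\sqrt\lambda/2$. Hence

$$\mathbb Ee^{2\varphi(K_\nu)}\le1+\exp\big(\nu(e^{2/\sigma}-1)-2m/\sigma\big)\lesssim1.$$

Stirling's formula gives $\mathbb P\{K_\nu=m+1\}\gtrsim1/\sqrt\lambda$. With eq. 18, this proves eq. 17. Also $kp(\varepsilon'\Delta)^4=\min(k\varepsilon^4\lambda^2,k/16)$ is large.

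In the sparse case, $m\ge\lambda e^r/(12r)\ge40\lambda$. Also $m+1\le\ell\le2\ln k\le N$. Since $|\nu/\lambda-1|\le1/(2m)$,

$$\frac{\mathbb P\{K_\nu=m+1\}}p=\Big(\frac\nu\lambda\Big)^{m+1}\Big(\frac{N-\nu}{N-\lambda}\Big)^{N-m-1}\asymp1.$$

Beyond $m$, successive probabilities of $K_\nu$ have ratio at most $\nu/m\le1/20$. Since $h+h^2\le e^{2\varphi}\mathbb 1\{n>m\}$ and $e^2<20$, the first part of eq. 17 follows. The second part follows from eq. 18.

Still in the sparse case,

$$p\ge\Big(\frac\lambda{m+1}\Big)^{m+1}e^{-2\lambda},\qquad\text{so}\qquad\ln(1/p)\le3mr.\tag{19}$$

If $m=1$, then $p\ge\lambda^2/5$, and $kp\varepsilon^4\ge C_0^2/5$. If $m\ge2$, then $m\le\ell/(6r)$, so $p\ge e^{-\ell/2}$ and $kp\varepsilon^4\ge e^{\ell/2}/(1+\ell)^2$. Because $\varepsilon'\Delta\ge\varepsilon$, the quantity $kp(\varepsilon'\Delta)^4$ is large in either case. In particular $p\ge1/k$. This proves both claims.

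*Step 2: the statistic separates.* Let $\boldsymbol\mu^\circ$ give mass $(1+\varepsilon')/k$ to $\lfloor k/2\rfloor$ letters, mass $(1-\varepsilon')/k$ to as many others, and mass $1/k$ to any leftover letter. By eq. 17, for some absolute $c_2\in(0,1]$,

$$\mathbb E_{\boldsymbol\mu^\circ}W-\mathbb E_{\mathbf u}W\ge g\triangleq c_2\,kp(\varepsilon'\Delta)^2.$$

Under both generators $\operatorname{Var}W\lesssim kp$, because the covariances are nonpositive. By Step 1, $g^2/(kp)$ is as large as we wish. Put $W_0=\mathbb E_{\mathbf u}W+g/3$ and $L=3kp/g\ge1$. Chebyshev's inequality gives

$$\mathbb P_{\mathbf u}\{W\le W_0\}\ge0.9,\qquad\mathbb P_{\boldsymbol\mu}\{W\ge W_0+kp/L\}\ge0.9\tag{20}$$

for $\boldsymbol\mu=\boldsymbol\mu^\circ$.

Now let $\boldsymbol\mu$ be any far *pmf*. The sum of its $j$ largest masses, minus $j/k$, is concave in $j$. It vanishes at $j=0$ and $j=k$, and its maximum is at least $\varepsilon$. So it is at least $\varepsilon\min(j,k-j)/k$, which shows that $\boldsymbol\mu$ majorizes $\boldsymbol\mu^\circ$. Therefore eq. 20 holds for every far $\boldsymbol\mu$.

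By eq. 17 there is an absolute $B\ge1$ such that $W_0\le Bkp$ and $\mathbb E_{\mathbf u}\Psi\le Bkp$. Finally, $L\lesssim1+(\varepsilon\Delta)^{-2}$, and hence

$$L\ln(e/p)\lesssim\ln k+H.\tag{21}$$

In the dense case this follows from eq. 7. In the sparse case, eq. 19 and $p\ge1/k$ bound the left side by a constant times $\ln k+r/(\varepsilon^2m)$, and $m\ge\ell/(12r)$.

*Step 3: the polytope.* The polytope has a random bounding box and many random 'blocks.' All random choices below are independent.

For the box, draw $U_y$ uniformly from $(0,1]$ for each letter, and require $\psi(n_y)<10Bkp\,U_y$. Since $\psi$ is nondecreasing, this is one halfspace per letter. Under $\mathbf u$, the box is violated with probability at most $\mathbb E_{\mathbf u}\Psi/(10Bkp)\le0.1$. A sample with $\Psi>30Bkp$ passes the box with probability at most $e^{-3}$.

For the blocks, put

$$q=\frac{5L}{kp},\qquad t=300BL,\qquad J=\Big\lfloor\frac{e^{t-qW_0}}{10}\Big\rfloor\ge\frac{e^{t-qW_0}}{20}.$$

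One block draws i.i.d. Poisson weights $\omega_y$ of mean $q$ and a uniform $U\in(0,1]$. It requires

$$X\triangleq\sum_y\omega_y\varphi(n_y)<t+\ln U.\tag{22}$$

We impose $J$ independent blocks.

Fix the sample. A block is violated with probability $e^{-t}\,\mathbb E\min(e^X,e^t)$. The Poisson weights give

$$\mathbb Ee^X=e^{qW},\qquad\mathbb E[Xe^X]=q\Psi e^{qW}.\tag{23}$$

If $W\le W_0$, some block is violated with probability at most $Je^{qW_0-t}\le0.1$. Adding the box and eq. 20, the failure probability under $\mathbf u$ is at most $0.3$.

Now suppose $W\ge W_0+kp/L$ and $\Psi\le30Bkp$. Then $q\Psi\le t/2$. By eq. 23 and Markov's inequality,

$$\mathbb E[e^X;\,X\le t]\ge\tfrac12e^{qW}\ge\tfrac12e^{qW_0+5}.$$

The violation probabilities of the $J$ blocks therefore sum to at least $e^5/40>3$. The sample passes all of them with probability at most $e^{-3}$.

So a sample with $W\ge W_0+kp/L$ is accepted with probability at most $e^{-3}$, whatever the value of $\Psi$. By eq. 20, every far generator is accepted with probability at most $0.15$.

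*Step 4: counting halfspaces.* Eq. 22 is equivalent to the linear constraints

$$\sum_{y\in\mathcal B}\omega_y\frac{n_y-m}\sigma<t+\ln U\qquad\text{for all }\mathcal B\subseteq\{y:\omega_y>0\}.$$

In the sparse case, each letter with $\omega_y>0$ and $n_y>m$ contributes at least 1. So on empirical *pmf*s it suffices to keep the constraints with $|\mathcal B|\le\lceil t\rceil$. In the dense case we keep all of them, and there $p=1$.

The expected number of sets $\mathcal B$ of size $j$ is at most $(kq)^j/j!=(5L/p)^j/j!$. In both cases, a block therefore has at most $e^{5L}p^{-\lceil t\rceil}$ halfspaces in expectation. Since $J\le e^t$, with probability at least $0.9$ the whole polytope has at most

$$M=k+\big\lceil10e^{t+5L}p^{-\lceil t\rceil}\big\rceil$$

halfspaces. When it has more, use the whole simplex instead. The two errors are then at most $0.3$ and $0.25$, and eq. 21 gives $\ln M\lesssim\ln k+H$. □

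Theorems IV.1 and V.1, with the convention $M^*\ge k$, give the main result.

**Theorem V.2** *Optimal Number of Halfspaces*

For $k\ge2$, $0<\varepsilon\le1/6$ and $N\ge C_0\sqrt k/\varepsilon^2$,

$$\ln M^*\asymp\ln k+\frac{\ln^2(2+\ell/\lambda)}{\varepsilon^2(\lambda+\ell)}.\tag{24}$$

Table I evaluates eq. 24 in three ranges, each subject to eq. 4. In the first row $\ell\lesssim\lambda$, and in the other two $\ell\asymp\ln k$.

**Table I. The order of $\ln M^*$**

| Range | $\ln M^*$ |
|---|---|
| $N\ge k\ln k$ | $\ln k+\dfrac k{N\varepsilon^2}$ |
| $N=k$ and $\varepsilon\ge k^{-1/5}$ | $\ln k+\dfrac{(\ln\ln k)^2}{\varepsilon^2\ln k}$ |
| $N\le k^{0.9}$ | $\dfrac{\ln k}{\varepsilon^2}$ |

Since $\ln^2(2+x)\lesssim1+x$, we always have $H\lesssim k/(N\varepsilon^2)\lesssim\sqrt k$. So $e^{O(\sqrt k)}$ halfspaces suffice. The first row shows that $e^{\Omega(\sqrt k)}$ are needed when $N\asymp\sqrt k/\varepsilon^2$ and $N\ge k\ln k$. For fixed $\varepsilon$, polynomially many halfspaces already attain the optimal order of sample size.

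## VI. CONCLUSIONS

A union bound over exact halfspace probabilities matches the best test of a full-support generator, against any set of alternatives, up to a constant factor in sample size. Using the MHB in place of exact probabilities costs only the extra factor in eq. 6. For the uniform generator, eq. 24 gives the logarithm of the required number of halfspaces up to absolute constants.

Three questions remain open. (1) The lower bound covers fixed polytopes, but the construction in Section V is random. We have not shown that a fixed polytope attains the same count. (2) That construction applies the union bound to blocks rather than to single halfspaces, while Theorem III.1 does not control the number of halfspaces. We do not know the cost of requiring both properties at once. (3) The analogue of eq. 24 for non-uniform generators and for small failure probabilities is unknown.
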